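# Sharp Noise Tolerance of the Hybrid Extragradient Method with Slowly Vanishing Regularization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how long the regularized hybrid extragradient method for split feasibility and fixed point problems may be run on data with error $\delta$. We assume that the exact solution set is nonempty and bounded, that the perturbed mappings are nonexpansive, and that the regularization parameters $\alpha_n$ decrease to zero with $n\alpha_n$ nondecreasing. Under the usual step size bounds, stopping at an a priori index $N=N(\delta)\to\infty$ gives strong convergence for all problems if and only if $\delta=O(\alpha_N)$. It does so for all problems with a Hölder error bound of exponent $\tau\in(0,1]$ if and only if $\delta^{2/(2-\tau)}=o(\alpha_N)$. The main counterexamples are infinite-dimensional. If the extragradient correction is deleted and the step size is constant, the exact condition for all problems becomes $\delta^2=o(\alpha_N)$.**

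***Index Terms*—Split feasibility problem, Fixed point problems, Hybrid extragradient method, Noisy data, Stopping rule, Error bound**

## I. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex, and let $A:H_1\to H_2$ be bounded and linear. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of
$$\Gamma=\{x\in C: Ax\in Q\}.\tag{1}$$
The SFP is ill-posed in general. Following Xu [2], we attach to it the functions
$$f(x)=\tfrac12\operatorname{dist}(Ax,Q)^2,\qquad f_\alpha(x)=f(x)+\tfrac\alpha2\|x\|^2.\tag{2}$$

In 2002, Byrne [3] solved the SFP by iterating the first of the mappings
$$G_\lambda x=P_C(x-\lambda\nabla f(x)),\qquad E_\lambda x=P_C(x-\lambda\nabla f(G_\lambda x)).\tag{3}$$
The second is the extragradient step of Korpelevich [4]. Nadezhkina and Takahashi [5] combined that step with a nonexpansive mapping and a hybrid projection. Ceng, Wong and Yao [6] added the regularization (2), and enlarged the half-spaces of the hybrid method to compensate for it.

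In 2014, Deepho, Kumam and Kumam [7] treated an infinite family of nonexpansive mappings $S_i:C\to C$, using its $W$-mappings $W_n$ and the shrinking projections of Takahashi, Takeuchi and Kubota [8]. Starting from $x_1=x_0\in C_1=C$, their method is
$$\begin{cases}
y_n=P_C(x_n-\lambda_n\nabla f_{\alpha_n}x_n),\\
g_n=P_C(x_n-\lambda_n\nabla f_{\alpha_n}y_n),\\
z_n=\beta_nx_n+(1-\beta_n)W_ng_n,\\
C_{n+1}=\{z\in C_n:\|z_n-z\|^2\le\|x_n-z\|^2+\theta_n\},\\
x_{n+1}=P_{C_{n+1}}x_0.
\end{cases}\tag{4}$$
Here $\theta_n=2\alpha_n\lambda_nk(k+\|y_n\|)$, and $k$ bounds the norm on $\Omega=\Gamma\cap\bigcap_iFix(S_i)$. For exact data, they obtained $x_n\to P_\Omega x_0$. We call (4) with $g_n=y_n$ the *one-step variant*.

Regularization is meant for inexact data, so it is natural to ask how far this theorem extends to them. Kimura [9] and Ibaraki [10] allow errors in the shrinking projection, but keep the mappings exact. For noisy linear equations, Schöpfer and Schuster [11] project onto stripes wide enough to contain the solution. An error $\delta$ in the $S_i$ changes the inequality in (4) by $O(\delta)$, so keeping the solution in $C_n$ suggests stopping when $\alpha_n$ is of order $\delta$. The classical rule for Tikhonov regularization is the much weaker $\delta^2/\alpha\to0$ [12].

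Motivated by this gap, we find the exact conditions on an a priori stopping index $N=N(\delta)\to\infty$. They hold under (C1)–(C4) below, for the problems and perturbations of Definitions 1 and 2.

| Method | Problems | Necessary and sufficient | For $\alpha_n=\alpha_1/n$ |
|---|---|---|---|
| (4) | all | $\delta=O(\alpha_N)$ | $N=O(\delta^{-1})$ |
| (4) | error bound of exponent $\tau\in(0,1]$ | $\delta^{2/(2-\tau)}=o(\alpha_N)$ | $N=o(\delta^{-2/(2-\tau)})$ |
| one-step, constant $\lambda_n$ | all | $\delta^2=o(\alpha_N)$ | $N=o(\delta^{-2})$ |

Thus the theorem of [7] cannot be extended to Tikhonov's rule, and for constant step sizes the obstruction is the extragradient correction itself. It is known that an extragradient step can be expansive [13], and that it is nonexpansive up to an additive defect [14]. Our results measure what this defect costs. To our knowledge, the three characterizations are new.

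## II. Preliminaries

The $W$-mappings are defined by
$$U_{n,n+1}=I,\qquad U_{n,i}=\xi_iS_iU_{n,i+1}+(1-\xi_i)I,\qquad W_n=U_{n,1}.\tag{5}$$
We fix parameters satisfying the following conditions:

- (C1) $\alpha_n>0$, $\alpha_n\downarrow0$, and $\{n\alpha_n\}$ is nondecreasing;
- (C2) $\{\lambda_n\}\subset[a,b]$, where $0<a\le b<1/\alpha_1$;
- (C3) $\{\beta_n\}\subset[c,d]\subset(0,1)$;
- (C4) $0<\xi_i\le\bar\xi<1$ for all $i$.

Condition (C1) covers $\alpha_n=\alpha_1n^{-s}$ with $0<s\le1$.

**Definition 1.** A *problem* consists of $H_1,H_2,C,Q,A,\{S_i\},x_0$ and $k>0$ such that
$$\Omega\ne\emptyset,\qquad \sup_{p\in\Omega}\|p\|\le k,\qquad b(\|A\|^2+\alpha_1)<1.$$
We write $q=P_\Omega x_0$, $Wx=\lim_nW_nx$ and
$$r(x)=\operatorname{dist}(Ax,Q)+\|x-Wx\|.$$
For $0<\tau\le1$, the problem belongs to $\mathcal P_\tau$ if, on each bounded subset of $C$, $\operatorname{dist}(x,\Omega)$ is at most a constant times $r(x)^\tau$.

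The bound on $\|A\|$ ensures $\lambda_n(\|A\|^2+\alpha_n)\le1$, which the proof in [7] also uses for every $n$.

**Definition 2.** A *$\delta$-perturbation* of a problem consists of

- a linear operator $\tilde A$ with $\|\tilde A-A\|\le\delta$;
- a closed convex set $\tilde Q$ within Hausdorff distance $\delta$ of $Q$;
- nonexpansive mappings $\tilde S_i:C\to C$ with $\|\tilde S_ix-S_ix\|\le\delta$ for all $i$ and $x$.

The perturbed problem need not have a solution. A *stopping rule* is an integer function $N(\delta)$ that tends to $\infty$ as $\delta\to0$. It is *stable* for a problem if, for all $\delta_j\to0$ and all $\delta_j$-perturbations, the iterate $x_{N(\delta_j)}$ computed from the perturbed data exists for large $j$ and converges strongly to $q$.

We use the following known results.

**Lemma 3.**

(i) [15] *If the $S_i$ have a common fixed point and (C4) holds, then $W$ exists, is nonexpansive, and $Fix(W)=\bigcap_iFix(S_i)$.*

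(ii) [16] *If $S:C\to C$ is nonexpansive, $p_j\rightharpoonup p$ and $p_j-Sp_j\to0$, then $Sp=p$.*

(iii) [2] *The gradient $\nabla f_\alpha=A^*(I-P_Q)A+\alpha I$ is $(\|A\|^2+\alpha)$-Lipschitz, and $P_C(I-\lambda\nabla f_\alpha)$ is nonexpansive when $\lambda>0$ and $\lambda(\|A\|^2+\alpha)<2$.*

(iv) (Lin and Sternfeld [17]) *Every noncompact closed convex subset $B$ of a Banach space admits a Lipschitz mapping $R:B\to B$ with $\inf_{t\in B}\|Rt-t\|>0$.*

The next lemma is standard and holds for both methods, with any data.

**Lemma 4.** *Suppose that $x_1,\dots,x_N$ exist. For $m<n\le N$,*
$$\|x_n-x_m\|^2\le\|x_n-x_0\|^2-\|x_m-x_0\|^2,\tag{6}$$
$$\|z_m-x_m\|\le2\|x_{m+1}-x_m\|+\sqrt{\theta_m}.\tag{7}$$
*Every nonempty set $\mathcal I\subset\{1,\dots,N-1\}$ contains an $m$ with*
$$\|z_m-x_m\|\le2\|x_N-x_0\|\,|\mathcal I|^{-1/2}+\sqrt{\theta_m}.\tag{8}$$

*Proof:* Inequality (6) holds because $x_m=P_{C_m}x_0$ and $x_n\in C_m$. Inequality (7) holds because $x_{m+1}\in C_{m+1}$. By (6), $\sum_{m<N}\|x_{m+1}-x_m\|^2\le\|x_N-x_0\|^2$, and (8) follows. ∎

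Put $\mathcal I_N=\{n:N/2\le n<N\}$ for $N\ge2$. By (C1),
$$|\mathcal I_N|\ge\frac N3\ge\frac{\alpha_1}{3\alpha_N},\qquad \alpha_n\le2\alpha_N\quad(n\in\mathcal I_N).\tag{9}$$

**Lemma 5.** *Let $\varphi\ge0$ be convex with an $L$-Lipschitz gradient, and let $0<\nu\le1-bL$. Define $G_\lambda,E_\lambda$ by (3) with $\varphi$ in place of $f$. Let $\lambda\in[a,b]$, $V\in\{G_\lambda,E_\lambda\}$ and $x,p,u\in C$, and put $y=G_\lambda x$, $w=G_au$. Then*
$$\|Vx-p\|^2\le\|x-p\|^2-\nu\|x-y\|^2-2\lambda(\varphi(y)-\varphi(p)),\tag{10}$$
$$\|Vx-w\|^2\le\|x-u\|^2+\nu^{-1}\|u-w\|^2+2b\varphi(w).\tag{11}$$

*Proof:* Inequality (10) is classical, and we recall the argument. If $g=P_C(x-\lambda v)$, then
$$\|g-p\|^2\le\|x-p\|^2-\|x-g\|^2+2\lambda\langle v,p-g\rangle.$$
For $V=G_\lambda$, combine this with
$$\langle\nabla\varphi(x),p-y\rangle\le\varphi(p)-\varphi(y)+\tfrac L2\|x-y\|^2.$$
For $V=E_\lambda$, apply it to $g=Vx$, and also to $y$ with $g$ in place of $p$. Adding gives
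$$\begin{aligned}\|g-p\|^2\le{}&\|x-p\|^2-\|x-y\|^2-\|y-g\|^2\\&+2\lambda\langle\nabla\varphi(x)-\nabla\varphi(y),g-y\rangle+2\lambda\langle\nabla\varphi(y),p-y\rangle.\end{aligned}$$
The last two terms are at most $\lambda L(\|x-y\|^2+\|y-g\|^2)$ and $2\lambda(\varphi(p)-\varphi(y))$, respectively. This proves (10).

Next, (10) for $G_a$ at $u$, with $p=y$, gives
$$2a(\varphi(w)-\varphi(y))\le\|u-y\|^2-\|w-y\|^2.$$
Insert this in (10) with $p=w$. Since $\varphi\ge0$ and $a\le\lambda\le b$,
$$\begin{aligned}\|Vx-w\|^2&\le\|x-w\|^2+\|u-y\|^2-\|w-y\|^2-\nu\|x-y\|^2+2b\varphi(w)\\
&=\|x-u\|^2+2\langle u-w,x-y\rangle-\nu\|x-y\|^2+2b\varphi(w).\end{aligned}$$
Young's inequality yields (11). ∎

Now fix a problem. A tilde marks an object built from a $\delta$-perturbation. The letter $M$ denotes constants that may depend on the problem, the parameters and a given bounded set, but not on $\delta$, $n$ or the perturbation. We take $\delta$ small enough that Lemma 5 applies, with one $\nu$, to $\tilde f$ and all $\tilde f_{\alpha_n}$.

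The recursion (5) gives
$$\|\tilde W_nx-W_nx\|\le\frac{\delta}{1-\bar\xi},\qquad
\|\tilde W_{n+1}x-\tilde W_nx\|\le\bar\xi^{\,n+1}(2\|x-q\|+\delta).$$
Hence $\tilde W=\lim_n\tilde W_n$ exists, is nonexpansive, and is within $M\delta$ of $W$. Also, $\tilde f(p)\le\frac12(1+k)^2\delta^2$ for $p\in\Omega$. So (10) implies, for $V\in\{\tilde G_\lambda,\tilde E_\lambda\}$,
$$\|\tilde WVx-q\|\le\|x-q\|+M\delta\qquad(x\in C).\tag{12}$$

In a perturbed run, write $v_n=\tilde W_ng_n$. Let $V_n=\tilde E_{\lambda_n}$ for (4), and $V_n=\tilde G_{\lambda_n}$ for the one-step variant. If $x_n$ lies in a bounded set, then so do $y_n,g_n,v_n$, by (10). Moreover, since $\alpha_n\ge\alpha_1/n$,
$$\|v_n-\tilde WV_nx_n\|\le M(\alpha_n+\bar\xi^{\,n})\le M\alpha_n.\tag{13}$$

**Lemma 6.** *Let $x$ lie in a bounded subset of $C$, let $\lambda\in[a,b]$ and $V\in\{\tilde G_\lambda,\tilde E_\lambda\}$. Put $y=\tilde G_\lambda x$ and $\varepsilon=\|x-\tilde WVx\|+\delta$. Then*
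$$r(x)^2+\|x-y\|^2+\tilde f(y)\le M\varepsilon(\operatorname{dist}(x,\Omega)+\varepsilon).\tag{14}$$
*If, along a sequence of such choices, $\varepsilon\to0$ and $\limsup\|x-x_0\|\le\|q-x_0\|$, then $x\to q$.*

*Proof:* Let $p=P_\Omega x$ and $t=\|x-p\|$. We have
$$\|Vx-p\|\ge\|\tilde WVx-\tilde Wp\|\ge t-M\varepsilon,$$
so $\|Vx-p\|^2\ge t^2-2M\varepsilon t$. Thus (10) bounds $\|x-y\|^2+\tilde f(y)$ as required. Since $\|Vx-x\|\le2\|x-y\|$, we also have
$$\|x-Wx\|\le M\varepsilon+2\|x-y\|,\qquad
\operatorname{dist}(Ax,Q)\le(2\tilde f(y))^{1/2}+M\|x-y\|+M\delta.$$
This proves (14).

In the last assertion, $r(x)\to0$. By Lemma 3 (i), (ii) and the weak lower semicontinuity of $f$, every weak cluster point lies in $\Omega$. Its distance from $x_0$ is at most $\|q-x_0\|$, so it equals $q$. Then $x\rightharpoonup q$ and $\|x-x_0\|\to\|q-x_0\|$, which gives $x\to q$. ∎

The next lemma replaces the usual inclusion $\Omega\subset C_n$. Its point $u$ need not be a solution.

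**Lemma 7.** *Consider either method along a sequence of perturbations with $\delta\to0$, and let $N=N(\delta)\to\infty$. Suppose that for each perturbation there are $u\in C$ and $\gamma\ge0$ such that $u\to q$, $\gamma^2=o(\alpha_N)$ and, with $h=\gamma(x_0-u)$,*
$$\|\tilde WV_nx-u+h\|^2\le\|x-u\|^2+M\alpha_N\|x-u\|+o(\alpha_N)\tag{15}$$
*uniformly in $n$ and $x\in C$. Then $x_N$ eventually exists and $x_N\to q$.*

*Proof:* We first show that $u\in C_N$ for small $\delta$. Otherwise, along a subsequence, there is $n=n(\delta)<N$ with $u\in C_n\setminus C_{n+1}$. Write $x=x_n$ and $v=v_n$. These points are bounded, because $\|x-x_0\|\le\|u-x_0\|$. The identity
$$\|z_n-u\|^2-\|x-u\|^2=(1-\beta_n)\big(\|v-u\|^2-\|x-u\|^2-\beta_n\|v-x\|^2\big)\tag{16}$$
and $u\notin C_{n+1}$ imply
$$2\lambda_nk^2\alpha_n<\|v-u\|^2-\|x-u\|^2-c\|v-x\|^2.\tag{17}$$

By (10) for $\tilde f_{\alpha_n}$,
$$\|g_n-q\|^2\le\|x-q\|^2+\lambda_nk^2\alpha_n+M\delta^2.\tag{18}$$
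Since $\|v-q\|\le\|g_n-q\|+M\delta$ and $u\to q$, inequalities (17) and (18) give
$$\lambda_nk^2\alpha_n+c\|v-x\|^2\to0.$$
By (13) and Lemma 6, $x\to q$, so $\|x-u\|\to0$. As $\alpha_N\le\alpha_n\to0$, it follows from (13) and (15) that
$$\|v-u+h\|^2\le\|x-u\|^2+o(\alpha_n).$$

Because $x=P_{C_n}x_0$ and $u\in C_n$,
$$\langle h,x-u\rangle=\gamma\langle x_0-x,x-u\rangle+\gamma\|x-u\|^2\ge0.$$
Therefore
$$\begin{aligned}\|v-u\|^2&\le\|v-u+h\|^2-2\langle h,v-u\rangle\\&\le\|x-u\|^2+2\|h\|\|v-x\|+o(\alpha_n).\end{aligned}$$
The right side of (17) is then at most $\|h\|^2/c+o(\alpha_n)=o(\alpha_n)$, a contradiction.

Hence $x_N$ exists, and $\|x_n-x_0\|\le\|u-x_0\|$ for $n\le N$. By (8) and (9), there are indices $m\in\mathcal I_N$ with $z_m-x_m\to0$. Then $v_m-x_m\to0$, so $x_m\to q$ by (13) and Lemma 6. Finally, (6) gives
$$\|x_N-x_m\|^2\le\|u-x_0\|^2-\|x_m-x_0\|^2\to0.\qquad∎$$

The last lemma is the building block of the counterexamples.

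**Lemma 8.** *For each $\lambda_*\in[a,b]$ there exist a Hilbert space $X$, a linear operator $A_0$ on $X$ with $b(\|A_0\|^2+\alpha_1)<1$, a closed convex cone $Q_0\subset X$, a mapping $\Psi:X\to X$ and $\varepsilon_0>0$ with the following properties. Put*
$$F_\alpha=A_0^*(I-P_{Q_0})A_0+\alpha I,\qquad E_{\lambda,\alpha}=I-\lambda F_\alpha\circ(I-\lambda F_\alpha).$$

(i) $\operatorname{Lip}(\Psi)^2+\sup_x\|\Psi x\|^2\le1$.

(ii) $\operatorname{dist}(A_0\Psi x,Q_0)\ge\varepsilon_0$ *for all $x$.*

(iii) *If $|\lambda-\lambda_*|<\varepsilon_0$ and $0\le\alpha<\varepsilon_0$, then for all $x$,*
$$\|(1-\xi_1)E_{\lambda,\alpha}x+\xi_1\Psi E_{\lambda,\alpha}x-x\|\ge\varepsilon_0.$$

*Proof:* Choose $0<\kappa\le\xi_1/6$ with $b(3\kappa/a+\alpha_1)<1$. Fix a unit vector $e\in\ell^2$ and let
$$K=\{t\in\ell^2:\|t\|\le\sqrt2\langle t,e\rangle\}.$$
Then $e\in\operatorname{int}K$, and $P_K=0$ on $-K$. Set
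$$X=\ell^2\times\ell^2,\qquad A_0(x',x'')=\sqrt{\kappa/\lambda_*}\,(x',x'+x''),\qquad Q_0=K\times\{0\}.$$
We have $\lambda_*\|A_0\|^2\le3\kappa$ and
$$\lambda_*F_0(x',x'')=\kappa\,(2x'-P_Kx'+x'',\;x'+x'').$$

Write $E=E_{\lambda_*,0}$, $\omega=(1-\xi_1)/\xi_1$ and $D=I+\omega(I-E)$. For any $\Psi$,
$$(1-\xi_1)Ex+\xi_1\Psi Ex-x=\xi_1(\Psi Ex-Dx).\tag{19}$$
The mapping $I-E$ is $3\kappa$-Lipschitz, and $3\kappa\omega\le\frac12$. Hence
$$\|Ex-E\hat x\|\le\tfrac32\|x-\hat x\|,\qquad\|Dx-D\hat x\|\ge\tfrac12\|x-\hat x\|.\tag{20}$$

Let $x^*=(-e,-2e/\kappa)$. Its first component lies in $-\operatorname{int}K$, whereas the first component of $x^*-\lambda_*F_0x^*$ is $(1+2\kappa)e\in\operatorname{int}K$. Consequently, near $x^*$,
$$Ex=x-\kappa(Yx,Yx),\qquad Yx=(1-3\kappa)x'+(1-2\kappa)x''.$$
In particular, both components of $Dx^*$ are negative multiples of $e$, so $A_0Dx^*\notin Q_0$.

Choose real numbers $\mu_1,\mu_2$ with
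$$\mu_1+\mu_2=-1,\qquad(1-3\kappa)\mu_1+(1-2\kappa)\mu_2=1,$$
and put $\phi(t)=x^*+(\mu_1t,\mu_2t)$. On a sufficiently small closed ball $B\subset\ell^2$ centered at $0$, the function $\operatorname{dist}(A_0D\phi(t),Q_0)$ is bounded away from zero, and
$$\begin{aligned}E\phi(t)&=Ex^*+((\mu_1-\kappa)t,(\mu_2-\kappa)t),\\
D\phi(t)&=Dx^*+((\mu_1+\omega\kappa)t,(\mu_2+\omega\kappa)t).\end{aligned}$$
These are affine similarities. Their ratios satisfy $L_E>L_D>0$, because
$$L_E^2=\mu_1^2+\mu_2^2+2\kappa(1+\kappa),\qquad L_D^2=\mu_1^2+\mu_2^2-2\omega\kappa(1-\omega\kappa)$$
and $D$ is injective.

Take $R:B\to B$ from Lemma 3 (iv). Replacing it by $(1-s)I+sR$ with small $s>0$, we may assume $\operatorname{Lip}(R)<L_E/L_D$. Define
$$\Psi=(D\phi)\circ R\circ(E\phi|_B)^{-1}\circ P_{E\phi(B)}.$$
This is a strict contraction with range in the bounded set $D\phi(B)$.

Given $x$, write $\Psi Ex=D\phi(t)$ with $t\in B$, and let $\varepsilon=\|\Psi Ex-Dx\|$. By (20), $\|x-\phi(t)\|\le2\varepsilon$. Hence
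$$L_D\|Rt-t\|=\|\Psi E\phi(t)-\Psi Ex\|\le3\varepsilon.$$
Thus $\inf_x\|\Psi Ex-Dx\|>0$.

Since $Q_0$ is a cone, $E$ and $D$ are positively homogeneous. Replacing $\Psi$ by $m^{-1}\Psi(m\,\cdot)$ for large $m$ therefore gives (i), and keeps both this infimum and the distance in (ii) bounded away from zero. As $\|Dx\|\ge\|x\|/2$, the norm of (19) is at least a positive constant times $1+\|x\|$. Finally, for $(\lambda,\alpha)$ near $(\lambda_*,0)$,
$$\|E_{\lambda,\alpha}x-Ex\|\le M(|\lambda-\lambda_*|+\alpha)\|x\|.$$
So (ii) and (iii) hold for small $\varepsilon_0$. ∎

## III. Main results

**Theorem 9.** *Assume (C1)–(C4), and let $N(\delta)$ be a stopping rule for the method (4).*

(a) *The rule is stable for every problem if and only if $\delta=O(\alpha_{N(\delta)})$ as $\delta\to0$.*

(b) *Let $0<\tau\le1$. The rule is stable for every problem in $\mathcal P_\tau$ if and only if $\delta^{2/(2-\tau)}=o(\alpha_{N(\delta)})$ as $\delta\to0$.*

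*If the condition in (a), or in (b) with $\tau<1$, is violated, then instability occurs for an infinite-dimensional problem of that class with a unique solution, under perturbations that only add a constant vector to $S_1$.*

*Proof:* We write $N=N(\delta)$.

**Step 1.** We prove sufficiency in (a).

Take $u=q$ and $\gamma=0$. If $\delta=O(\alpha_N)$, squaring (12) gives (15). Lemma 7 applies.

**Step 2.** We prove sufficiency in (b).

Put $\gamma=(\delta\,\alpha_N^{(2-\tau)/2})^{1/2}$. Then
$$\delta/\gamma\to0,\qquad\gamma^2\le\gamma^{2/(2-\tau)}=o(\alpha_N).$$
Let $T=\tilde W\tilde G_a$, which is nonexpansive. Let $u\in C$ be its Browder approximant [18], that is, the fixed point of the contraction $(\gamma x_0+T)/(1+\gamma)$. Then $Tu=u-h$, where $h=\gamma(x_0-u)$.

By (12), $\|Tq-q\|\le M\delta$. The monotonicity of $I-T$ gives
$$\gamma\langle u-x_0,u-q\rangle\le M\delta\|u-q\|.$$
Since $2\langle u-x_0,u-q\rangle=\|u-x_0\|^2+\|u-q\|^2-\|q-x_0\|^2$, we obtain
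$$\|u-x_0\|^2\le\|q-x_0\|^2+(M\delta/\gamma)^2.$$
Hence $\|u-Tu\|+\delta\le M\gamma$, and $u\to q$ by Lemma 6.

We now use the error bound. Let $w=\tilde G_au$ and $\Sigma=r(u)^2+\|u-w\|^2+\tilde f(w)$. By (14),
$$\Sigma\le M\gamma(\Sigma^{\tau/2}+\gamma).$$
Therefore $\Sigma\le M\gamma^{2/(2-\tau)}=o(\alpha_N)$. As $u-h=\tilde Ww$, inequality (11) yields
$$\|\tilde WV_nx-u+h\|^2\le\|V_nx-w\|^2\le\|x-u\|^2+M\Sigma.$$
This is (15), and Lemma 7 applies.

**Step 3.** We prove necessity in (b) for $\tau=1$.

Suppose that $\alpha_N\le\Lambda\delta^2$ along a sequence $\delta\to0$. Take
$$H_1=H_2=\mathbb R,\quad C=[0,k],\quad A=0,\quad Q=\{0\},\quad S_i=I,\quad x_0=0.$$
Then $\Omega=C$ and $q=0$, and the problem belongs to $\mathcal P_1$. Perturb only $S_1$, to $\tilde S_1x=\min\{x+\delta,k\}$.

If the rule is stable, then eventually $0\le x_n\le x_N\le k/2$ for $n\le N$, and $\delta\le k/2$. We have $0\le x_n-g_n\le bk\alpha_n$ and $v_n=g_n+\xi_1\delta$. Thus, for small $\delta$ and all $n\in\mathcal I_N$,
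$$|z_n-x_n|\ge\tfrac12(1-d)\xi_1\delta.$$
On the other hand, (8) and (9) give an $n\in\mathcal I_N$ with
$$|z_n-x_n|\le k\big(\sqrt{3/\alpha_1}+\sqrt{8b}\big)\sqrt\Lambda\,\delta.$$
For small $k$ these inequalities are incompatible.

**Step 4.** We construct the problems needed in the remaining cases.

By compactness, finitely many of the intervals $|\lambda-\lambda_*|<\varepsilon_0$ from Lemma 8, say $J$ of them, cover $[a,b]$. Let $\delta_j\to0$ and $N_j=N(\delta_j)$. After passing to a subsequence, one fixed interval contains $\lambda_n$ for at least $N_j/(3J)$ indices $n\in\mathcal I_{N_j}$, for every $j$. Call these indices *good*. This property is kept by further subsequences. Let $X,A_0,Q_0,\Psi,\varepsilon_0$ belong to that interval.

Suppose that $\eta_j\ge\delta_j$ and $\sum_j\eta_j^2\le1$, and put $\rho_j=\sqrt{\delta_j\eta_j}$. Define $S^{(j)}$ on $\mathbb R\times X$ by
$$S^{(j)}(s,\zeta)=\big(\bar s+\delta_j\sigma,\ \sigma\rho_j\Psi(\zeta/\rho_j)\big),\qquad
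\bar s=P_{[0,\eta_j]}s,\quad\sigma=1-\bar s/\eta_j.$$
Consider two arguments that differ by $(\Delta s,\Delta\zeta)$. The first components of their images differ by at most $(1-\delta_j/\eta_j)|\Delta s|$. By Lemma 8 (i) and the Cauchy–Schwarz inequality, the squared distance between the second components is at most
$$\Big(\operatorname{Lip}(\Psi)\|\Delta\zeta\|+\sup\|\Psi\|\,\frac{\rho_j}{\eta_j}|\Delta s|\Big)^2\le\|\Delta\zeta\|^2+\frac{\delta_j}{\eta_j}|\Delta s|^2.$$
So $S^{(j)}$ is nonexpansive. Its values have norm at most $\sqrt2\,\eta_j$.

Take $C=H_1=\ell^2(\mathbb R\times X)$, $H_2=\ell^2(X)$, $x_0=0$ and $k=1$. Set
$$A(s_j,\zeta_j)_j=(A_0\zeta_j)_j,\qquad Q=\{(w_j)\in H_2:w_j\in Q_0\text{ for all }j\}.$$
Let $S_1=\bigoplus_jS^{(j)}$, and $S_i=I$ for $i\ge2$. Then $W_n=W=(1-\xi_1)I+\xi_1S_1$, and the point $q=(\eta_j,0)_j$ is a solution with $\|q\|\le1$.

We estimate the distance from $x=(s_j,\zeta_j)_j$ to $q$. Put
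$$r_j=\operatorname{dist}(A_0\zeta_j,Q_0)+\|(s_j,\zeta_j)-S^{(j)}(s_j,\zeta_j)\|,$$
so that $\sum_jr_j^2\le Mr(x)^2$. By Lemma 8 (ii),
$$\varepsilon_0\sigma_j\rho_j\le\operatorname{dist}\big(A_0(\sigma_j\rho_j\Psi(\zeta_j/\rho_j)),Q_0\big)\le Mr_j.$$
Hence $\sigma_j\le\min\{1,Mr_j/\rho_j\}$ and $\|\zeta_j\|\le r_j+\sigma_j\rho_j\le Mr_j$. Also, $|s_j-\bar s_j|\le r_j$ and $\eta_j-\bar s_j=\sigma_j\eta_j$. Summing over $j$ gives
$$\|x-q\|^2\le Mr(x)^2+M\sum_j\eta_j^2\min\{1,r(x)^2/\rho_j^2\}.\tag{21}$$
In particular $\Omega=\{q\}$, and we have a problem in the sense of Definition 1.

**Step 5.** We show that stability for this problem implies
$$\delta_j\eta_j\le\Lambda_0\alpha_{N_j}\quad\text{for all large }j,\tag{22}$$
where $\Lambda_0$ depends only on $\varepsilon_0,J,\alpha_1,b,d$.

Let $e_j$ be the unit vector of the coordinate $s_j$, and use the $\delta_j$-perturbation $\tilde S_1=S_1-\delta_je_j$. We claim that every iterate is orthogonal to $e_j$. This holds for $x_1=0$. If it holds for $x_1,\dots,x_n$, then it holds for $y_m,g_m,z_m$ with $m\le n$, since the perturbation cancels the first component of $S^{(j)}(0,\zeta)$. The constraints defining $C_{n+1}$ have normals $z_m-x_m$, so $C_{n+1}$ is invariant under translation along $e_j$. Therefore $x_{n+1}=P_{C_{n+1}}0$ is orthogonal to $e_j$.

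If $\zeta$ is the $\zeta_j$-component of $x_n$, the same component of $v_n-x_n$ is now
$$(1-\xi_1)E_{\lambda_n,\alpha_n}\zeta+\xi_1\rho_j\Psi(E_{\lambda_n,\alpha_n}\zeta/\rho_j)-\zeta.$$
By positive homogeneity and Lemma 8 (iii), for large $j$ and every good $n$,
$$\|z_n-x_n\|\ge(1-d)\varepsilon_0\rho_j.$$

If the rule is stable, then $\|x_{N_j}\|\le2$ for large $j$. Since $\nabla f_\alpha(0)=0$, Lemma 3 (iii) and (6) give $\|y_n\|\le\|x_n\|\le2$ for $n\le N_j$. Thus $\theta_n\le12b\alpha_{N_j}$ on $\mathcal I_{N_j}$. Applying (8) to the good indices, we find
$$(1-d)\varepsilon_0\rho_j\le\big(4\sqrt{3J/\alpha_1}+\sqrt{12b}\big)\sqrt{\alpha_{N_j}}.$$
This proves (22).

**Step 6.** We prove necessity in (a), and in (b) for $\tau<1$.

If the condition in (a) fails, start Step 4 with a sequence along which $\delta_j/\alpha_{N_j}\to\infty$. Pass to a further subsequence with $\delta_j\le2^{-j}$ and $\delta_j/\alpha_{N_j}\ge4^j$. Then $\eta_j=2^{-j}$ violates (22).

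If the condition in (b) fails, start with a sequence along which $\delta_j^{2/(2-\tau)}/\alpha_{N_j}$ is bounded away from zero. Put
$$\eta_j=\Lambda\,\delta_j^{\tau/(2-\tau)},$$
with $\Lambda\ge1$ so large that $\delta_j\eta_j>\Lambda_0\alpha_{N_j}$ for all $j$. Pass to a subsequence with $\delta_j\le\eta_j$, $\sum_j\eta_j^2\le1$ and $\rho_{j+1}\le\rho_j/2$. By Step 5, the rule is not stable for the resulting problem.

It remains to check the error bound. We have $\eta_j=\Lambda^{1-\tau/2}\rho_j^\tau$. Since $0<\tau<1$, comparison with geometric series gives, for every $t>0$,
$$\sum_{\rho_j\le t}\rho_j^{2\tau}+t^2\sum_{\rho_j>t}\rho_j^{2\tau-2}\le Mt^{2\tau}.$$
By (21), $\|x-q\|\le M(r(x)+r(x)^\tau)$. As $r$ is bounded on bounded sets, the problem belongs to $\mathcal P_\tau$. ∎

Without the extragradient correction, no error bound is needed to reach Tikhonov's rule.

**Theorem 10.** *Assume (C1)–(C4) and $\lambda_n=a$ for all $n$. A stopping rule for the one-step variant is stable for every problem if and only if $\delta^2=o(\alpha_{N(\delta)})$ as $\delta\to0$.*

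*Proof:* Step 3 applies unchanged and gives necessity. For sufficiency, choose $\gamma$, $T$ and $u$ as in Step 2 with $\tau=1$. The proof that $u\to q$ did not use the error bound. Now $\tilde WV_n=T$ for all $n$, so
$$\|\tilde WV_nx-u+h\|=\|Tx-Tu\|\le\|x-u\|.$$
Lemma 7 applies. ∎

The early stopping required by Theorem 9 limits the accuracy on every problem with $x_0\notin\Omega$, even when the data happen to be exact.

**Corollary 11.** *Assume (C1)–(C4), and run (4) with exact data on any problem with $x_0\notin\Omega$. If the rule $N(\delta)$ is stable for all problems, then*
$$\liminf_{\delta\to0}\delta^{-1/2}\operatorname{dist}(x_{N(\delta)},\Omega)>0.$$
*If it is stable for all problems in $\mathcal P_\tau$, then $\delta^{-1/(2-\tau)}\operatorname{dist}(x_{N(\delta)},\Omega)\to\infty$.*

*Proof:* By (16) with $u=q$ and (18) with $\delta=0$,
$$\|z_m-q\|^2\le\|x_m-q\|^2+\lambda_mk^2\alpha_m-c\|z_m-x_m\|^2.$$
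For any $u\in C$, adding $2\langle z_m-x_m,q-u\rangle$ gives
$$\|z_m-u\|^2-\|x_m-u\|^2\le\lambda_mk^2\alpha_m+\|u-q\|^2/c.$$
So $C_n$ contains every $u\in C$ with $\|u-q\|\le k\sqrt{ac\,\alpha_n}$. For large $n$, take the point $u$ of the segment $[q,x_0]$ at exactly this distance from $q$. Then
$$\operatorname{dist}(x_n,\Omega)\ge\|q-x_0\|-\|x_n-x_0\|\ge k\sqrt{ac\,\alpha_n}.$$
Both assertions now follow from Theorem 9. ∎

**Remark 12.** Lemma 8 uses infinite dimension, and the necessity proofs use (9). We do not know whether the conditions of Theorem 9 remain necessary for finite-dimensional problems (apart from the case $\tau=1$), or for parameters $\alpha_n$ that decay faster than $1/n$.
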